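\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asu}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\calh}{\mathcal H}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{A short proof of weak convergence for a third-order dynamical system with a quasi-cocoercive operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hai and Vuong on the weak convergence of a third-order dynamical system to a zero of a quasi-cocoercive operator in a Hilbert space. All conclusions follow from one first-order differential inequality for one coercive energy. The coercivity requires no computation, since it comes from the decay of a damped linear oscillator. The proof uses only part of the original hypotheses: the convexity and concavity conditions on the coefficients and the additional smallness condition can be removed.
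\end{abstract}

\section{Introduction}
Throughout, $\calh$ is a real Hilbert space and $U:\calh\to\calh$ is an operator whose zero set $Z(U)$ is nonempty. The problem
\begin{gather}\label{pb}
\text{find $x_*\in\calh$ with $U(x_*)=0$}
\end{gather}
includes smooth convex minimization ($U=\nabla f$), fixed-point problems ($U=I-T$) and, through splitting operators, monotone inclusions. Hai and Vuong \cite{HV} approach it by the dynamical system
\begin{gather}\label{ode}
x'''+\beta_2(t)x''+\beta_1(t)x'+\beta_0(t)U(\phi_x)=0,\qquad
\phi_x:=x+\lambda_1(t)x'+\lambda_2(t)x'',
\end{gather}
on $[t_0,\infty)$, with arbitrary initial values of $x,x',x''$.

Their hypotheses \cite[Assumption 3.1 and (3.27)]{HV} involve an auxiliary function $D>0$ with $\sup D<2\omega$, where $\omega$ is the quasi-cocoercivity constant of $U$, and positive constants $\Delta_1,\dots,\Delta_5$. With $C:=(2\omega-D)/\beta_0$, they require the following for all $t\ge t_0$.
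\begin{enumerate}[label=(H\arabic*)]
\item $\beta_0,\beta_1,\beta_2>0$, \ $\lambda_1,\lambda_2\ge0$, \ $\beta_1',\beta_2'\le0$, \ $\beta_0',\lambda_1',\lambda_2'\ge0$.
\item $C\beta_1^2-\beta_0\lambda_1^2/D-2\beta_2\ge\Delta_1$ \ and \ $C(\beta_2^2-2\beta_1)-\beta_0\lambda_2^2/D\ge\Delta_2$.
\item $\beta_1'',\beta_2''\ge0\ge\beta_0''$, \ $D''\le0\le D'$, \ $D^2\ge\beta_0^2\lambda_1\lambda_2/(\beta_1\beta_2)$.
\item $C\beta_1\beta_2-\beta_0\lambda_1\lambda_2/D-1\ge\Delta_3$, \ $C\beta_1\le\Delta_4$, \ $C\beta_2\ge\Delta_5$, and $1/\inf\beta_1<\Delta_5-\Delta_4^2/\Delta_3$.
\end{enumerate}

\begin{thm}[{Hai and Vuong \cite[Theorem 3.4]{HV}}]\label{thm-HV}
Let $U$ be $\omega$-quasi-cocoercive and $L$-Lipschitz continuous, and assume {\rm(H1)--(H4)}. Every solution $x$ of \eqref{ode} has the following properties.
\begin{enumerate}[label={\rm(\roman*)}]
\item $x,x',x''$ are bounded.
\item $x',x'',x''',U(x)\in L^2([t_0,\infty);\calh)$.
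\item $x'(t)$, $x''(t)$ and $U(x(t))$ tend to $0$ as $t\to\infty$.
\item If $U$ is also demiclosed at $0$, then $x(t)$ converges weakly to a point of $Z(U)$.
\end{enumerate}
\end{thm}

This is the theorem that we reprove. The convergence rates in \cite{HV} are separate results, under different hypotheses, and are not considered here.

\subsection{Motivation and earlier work}
For second-order systems with a cocoercive operator, weak convergence was established by Attouch and Maing\'e \cite{AM} for constant coefficients and by Bo\c t and Csetnek \cite{BC} for monotone ones. Third-order systems were used for convex minimization by Attouch, Chbani and Riahi \cite{ACR}, and more recently for inverse mixed variational inequalities by Tran \cite{Tran}.

The only proof of Theorem \ref{thm-HV} known to us is the original one, which extends the scheme of \cite{BC}. It derives a third-order differential inequality for $\|x-x_*\|^2$ containing six auxiliary functions of time. Integration by parts produces first and second derivatives of these functions, whose signs are checked using (H3). It also produces boundary terms, which are controlled using (H4), a further parameter and two completions of squares. The functions $x$, $x'$ and $x''$ are then bounded one after another. The inequality is revisited once for integrability and once more for the convergence of $\|x-x_*\|$.

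\subsection{Our contributions}
The proof below avoids these steps by means of three observations.
\begin{itemize}
\item The coefficients converge, so it suffices to integrate by parts with their \emph{limits}. No auxiliary function of time has to be differentiated, and (H3) is not needed.
\item The resulting boundary form $Q(x',x'')$ is automatically positive definite, as one sees by evaluating it along a free damped oscillation. We never compute $Q$, and (H4) is not needed.
\item In place of $x-x_*$ we use $w=x''+\beta_2x'+\beta_1(x-x_*)$, whose \emph{first} derivative is $-\beta_0U(\phi_x)$ up to terms containing $\beta_1',\beta_2'$. A single inequality for an energy made of $\|w\|^2$ and $Q$ then gives boundedness, integrability and convergence together.
\end{itemize}

The ingredients have precedents. Applying cocoercivity and then eliminating $U$ through the equation is common to \cite{AM,BC,HV}, as is the final use of Opial's lemma. Squared norms of combinations like $w$ occur in the energies for convex minimization in \cite{SBC} and \cite[Section 6]{HV}. Computing modulo exact derivatives belongs to the calculus of quadratic differential forms \cite{WT}. The positivity argument is Lyapunov's, in the form used by Yakubovich and Popov for storage functions; see \cite[Section 2.3]{Gannot}. Our contribution is to combine these ideas for \eqref{ode}. No theorem from these works is used.

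Section \ref{sec-pre} fixes terminology. Section \ref{sec-main} proves convergence under an assumption on the limits of the coefficients, and then checks that (H1) and (H2) imply it.

\section{Preliminaries}\label{sec-pre}
\subsection{Operators and quadratic forms}
\begin{defn}
Let $\omega>0$. The operator $U$ is \emph{$\omega$-quasi-cocoercive} if
\[
\inner{U(u)}{u-x_*}\ge\omega\|U(u)\|^2\qquad\text{for all }u\in\calh,\ x_*\in Z(U).
\]
It is \emph{demiclosed at $0$} if $u_n\rightharpoonup u$ and $U(u_n)\to0$ imply $U(u)=0$.
\end{defn}

By a \emph{quadratic form} we mean an expression $q(u_1,\dots,u_n)=\sum_{i,j}q_{ij}\inner{u_i}{u_j}$, where $(q_{ij})$ is a real symmetric matrix. We call $q$ \emph{positive definite} if this matrix is. If $\delta$ is its least eigenvalue, then $q\ge\delta\sum_i\|u_i\|^2$, as one sees by expanding the $u_i$ in an orthonormal basis of their span.

\subsection{Functions on a half-line}
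We need two classical facts, due to Barbalat and to Opial \cite{Opial} respectively. Their proofs are recalled in the Appendix.

\begin{lem}\label{lem-B}
A Lipschitz continuous function $h\in L^2([t_0,\infty);\calh)$ tends to $0$ at infinity.
\end{lem}

\begin{lem}\label{lem-O}
Let $\emptyset\ne S\subseteq\calh$ and $x:[t_0,\infty)\to\calh$. Suppose that, as $t\to\infty$, $\|x(t)-a\|$ has a finite limit for each $a\in S$ and all weak sequential cluster points of $x(t)$ lie in $S$. Then $x(t)$ converges weakly to a point of $S$.
\end{lem}

\section{The third-order dynamical system}\label{sec-main}
When the coefficients are continuous and $U$ is Lipschitz continuous, the Cauchy--Lipschitz theorem gives a unique global $C^3$ solution of \eqref{ode} for any initial values. It coincides with the strong global solution considered in \cite{HV}.

\subsection{Weak convergence}
\begin{asu}\label{asu}
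The functions $\beta_0,\beta_1,\beta_2>0$ and $\lambda_1,\lambda_2\ge0$ are continuous, and $\beta_1,\beta_2$ are locally absolutely continuous with $\beta_1',\beta_2'\in L^1([t_0,\infty))$. The vector $p(t):=(\beta_0,\beta_1,\beta_2,\lambda_1,\lambda_2)(t)$ has a finite limit $p_\infty=(b_0,b_1,b_2,l_1,l_2)$, with $b_0,b_1,b_2>0$ and
\begin{gather}\label{cond}
b_2^2>2b_1,\qquad b_0b_2<\omega b_1^2,\qquad b_0l_1\le4\omega b_1.
\end{gather}
\end{asu}

For a vector $p=(\beta_0,\beta_1,\beta_2,\lambda_1,\lambda_2)$ with $\beta_0,\beta_1>0$, define the quadratic form
\begin{gather}\label{R}
R_p(v,v',v''):=\frac{\omega}{\beta_0}\|F\|^2-\frac1{\beta_1}\inner{F}{v'+\beta_2v}+\inner{F}{\lambda_1v+\lambda_2v'},
\end{gather}
where $F:=v''+\beta_2v'+\beta_1v$. Its matrix depends continuously on $p$.

\begin{lem}\label{lem-key}
Under Assumption \ref{asu}, there are positive definite quadratic forms $Q$ and $N$ such that every $C^2$ function $v$ satisfies
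\begin{gather}\label{split}
R_{p_\infty}(v,v',v'')=\frac{d}{dt}Q(v,v')+N(v,v',v'').
\end{gather}
\end{lem}

\begin{proof}
Write $\equiv$ for equality up to the derivative of a quadratic form in $(v,v')$ with constant coefficients. Differentiating $\|v\|^2$, $\|v'\|^2$ and $\inner{v}{v'}$ shows that
\[
\inner{v}{v'}\equiv0,\qquad\inner{v'}{v''}\equiv0,\qquad\inner{v}{v''}\equiv-\|v'\|^2.
\]
For $F=v''+b_2v'+b_1v$ we therefore have
\begin{align*}
\|F\|^2&\equiv b_1^2\|v\|^2+(b_2^2-2b_1)\|v'\|^2+\|v''\|^2,&
\inner{F}{v'+b_2v}&\equiv b_1b_2\|v\|^2,\\
\inner{F}{v}&\equiv b_1\|v\|^2+\inner{v}{v''},&
\inner{F}{v'}&\equiv b_2\|v'\|^2.
\end{align*}
Put $k:=\omega/b_0$. Then \eqref{split} holds for some $Q$, with
\[
N:=(kb_1^2-b_2+b_1l_1)\|v\|^2+l_1\inner{v}{v''}+k\|v''\|^2+\big(k(b_2^2-2b_1)+b_2l_2\big)\|v'\|^2.
\]
By \eqref{cond}, the last coefficient is positive and $l_1^2\le4kb_1l_1<4k(kb_1^2-b_2+b_1l_1)$. Hence $N$ is positive definite.

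The matrix of $Q$ does not depend on $\calh$, so we may test it on real-valued functions. Let $v$ solve $v''+b_2v'+b_1v=0$ with arbitrary initial values $(v(0),v'(0))\in\R^2\setminus\{0\}$. Since $b_1,b_2>0$, both $v$ and $v'$ tend to $0$. Since $F=0$, the left side of \eqref{split} vanishes. Integration gives
\[
Q(v(0),v'(0))=\int_0^\infty N(v,v',v'')\,dt>0.\qedhere
\]
\end{proof}

\begin{thm}\label{thm-main}
Let $U$ be $\omega$-quasi-cocoercive and $L$-Lipschitz continuous. Under Assumption \ref{asu}, every solution of \eqref{ode} satisfies {\rm(i)--(iv)} of Theorem \ref{thm-HV}.
\end{thm}

\begin{proof}
Fix $x_*\in Z(U)$ and set
\[
w:=x''+\beta_2x'+\beta_1(x-x_*),\qquad E:=\tfrac12\|w\|^2+b_1Q(x',x'').
\]
All coefficients are bounded, and so are $1/\beta_0$ and $1/\beta_1$. As $Q$ is positive definite and $x-x_*=(w-x''-\beta_2x')/\beta_1$, there is a constant $K$ with
\begin{gather}\label{coercive}
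\|x-x_*\|^2+\|x'\|^2+\|x''\|^2\le KE.
\end{gather}

We have $w'=F+e$, where
\[
F:=x'''+\beta_2x''+\beta_1x'=-\beta_0U(\phi_x),\qquad e:=\beta_2'x'+\beta_1'(x-x_*).
\]
By \eqref{coercive}, $\inner{e}{w}\le gE$ with $g:=\sqrt{2K}\,(|\beta_1'|+|\beta_2'|)\in L^1$. Quasi-cocoercivity gives $\inner{F}{\phi_x-x_*}\le-(\omega/\beta_0)\|F\|^2$. Since
\[
w=\beta_1(\phi_x-x_*)+(x''+\beta_2x')-\beta_1(\lambda_1x'+\lambda_2x''),
\]
it follows that $\inner{F}{w}\le-\beta_1R_{p(t)}(x',x'',x''')$. Using \eqref{split} with $v=x'$, we obtain
\[
E'\le gE-\big[b_1N+\beta_1(t)R_{p(t)}-b_1R_{p_\infty}\big](x',x'',x''')\qquad\text{a.e.}
\]
The matrix of the form in brackets tends to that of $b_1N$, which is positive definite. Thus there are $\delta>0$ and $T\ge t_0$ such that
\begin{gather}\label{energy}
E'+\delta\big(\|x'\|^2+\|x''\|^2+\|x'''\|^2\big)\le gE\qquad\text{a.e. on }[T,\infty).
\end{gather}
Let $\mu(t):=\exp\int_t^\infty g$, so that $\mu\ge1$ and $\mu\to1$. By \eqref{energy}, the nonnegative function $\mu E$ satisfies $(\mu E)'\le-\delta(\|x'\|^2+\|x''\|^2+\|x'''\|^2)$ a.e.\ on $[T,\infty)$. Consequently,
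\begin{gather}\label{conseq}
E(t)\text{ has a finite limit}\qquad\text{and}\qquad x',x'',x'''\in L^2.
\end{gather}

(i) This follows from \eqref{coercive}, because $E$ is continuous and has a finite limit.

(ii) Combine \eqref{conseq} with $\|U(x)\|\le\|F\|/\beta_0+L\|\lambda_1x'+\lambda_2x''\|$.

(iii) By (i), $\phi_x$ and hence $U(\phi_x)$ are bounded, so $x'''$ is bounded by \eqref{ode}. Therefore $x'$, $x''$ and $U(x)$ are Lipschitz continuous in $t$, and Lemma \ref{lem-B} applies to each of them.

(iv) By (i) and (iii), $E-\frac12b_1^2\|x-x_*\|^2\to0$. Hence $\|x(t)-x_*\|$ has a finite limit for every $x_*\in Z(U)$. Since $U(x(t))\to0$ and $U$ is demiclosed at $0$, every weak sequential cluster point of $x(t)$ lies in $Z(U)$. Lemma \ref{lem-O} gives the claim.
\end{proof}

\subsection{Parameter choices}
Theorem \ref{thm-HV} follows from Theorem \ref{thm-main} and the next proposition.

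\begin{prop}\label{prop}
Conditions {\rm(H1)} and {\rm(H2)} imply Assumption \ref{asu}.
\end{prop}

\begin{proof}
By (H1), the coefficients are differentiable and monotone, hence locally absolutely continuous. They have limits $b_j,l_j\in[0,\infty]$ with $b_0>0$ and $b_1,b_2<\infty$. Also, $\int_{t_0}^\infty|\beta_j'|\le\beta_j(t_0)$ for $j=1,2$.

In the first inequality of (H2), use $D\beta_1^2/\beta_0+\beta_0\lambda_1^2/D\ge2\beta_1\lambda_1$. In the second, which forces $\beta_2^2>2\beta_1$, use $0<D<2\omega$. This gives
\[
\frac{2\omega\beta_1^2}{\beta_0}\ge\Delta_1+2\beta_2+2\beta_1\lambda_1,\qquad
\frac{2\omega(\beta_2^2-2\beta_1)}{\beta_0}\ge\Delta_2+\frac{\beta_0\lambda_2^2}{2\omega}.
\]
The left sides have finite limits, which are at least $\Delta_1$ and $\Delta_2$. Hence $b_0<\infty$, $b_1>0$ and $b_2^2>2b_1$. The right sides then show that $l_1,l_2<\infty$. Finally, the first inequality yields $\omega b_1^2>b_0b_2+b_0b_1l_1$, which implies the other two conditions in \eqref{cond}.
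\end{proof}

This completes the proof of Theorem \ref{thm-HV}. We end with two illustrations of Assumption \ref{asu}.

\begin{exa}
Consider the family from \cite[(3.42)]{HV},
\[
\beta_0=\frac{q_0}{p_0e^{-r_0t}+1},\qquad\beta_j=p_je^{-r_jt}+q_j,\qquad\lambda_j=\theta_j(1-e^{-m_jt})\quad(j=1,2),
\]
for $t\ge0$, with all $q_j,r_j,m_j>0$ and $p_j,\theta_j\ge0$. Theorem \ref{thm-main} applies whenever $q_2^2>2q_1$, $q_0q_2<\omega q_1^2$ and $q_0\theta_1\le4\omega q_1$. No upper bound on $p_0,p_1,p_2$ or $\theta_2$ is required.
\end{exa}

\begin{exa}
The constant in the condition $b_0b_2<\omega b_1^2$ cannot be increased. We adapt the planar example of \cite[Section 2.4]{AM}. Take constant coefficients with $\lambda_1=\lambda_2=0$ and $b_0b_2>\omega b_1^2$, and put $P(s):=s^2+b_2s+b_1$. On $\calh=\mathbb C\cong\R^2$, let $U(z):=\sigma z$, where $\sigma:=-i\xi P(i\xi)/b_0$. For small $\xi>0$,
\[
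\frac{\operatorname{Re}\sigma}{|\sigma|^2}=\frac{b_0b_2}{|P(i\xi)|^2}>\omega,
\]
so $U$ is $\omega$-quasi-cocoercive. However, $x(t)=e^{i\xi t}$ solves \eqref{ode} and does not converge.
\end{exa}

\section{Conclusion}
The weak convergence theorem of Hai and Vuong reduces to the constant-coefficient identity \eqref{split} and the energy inequality \eqref{energy}. All four of its conclusions hold without (H3) and (H4). Beyond the integrability of $\beta_1'$ and $\beta_2'$, the quantitative conditions in the argument concern only the limits of the coefficients.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem-B}}
Let $M>0$ be a Lipschitz constant of $h$. If $\|h(t)\|\ge\varepsilon>0$, then $\|h\|\ge\varepsilon/2$ on $[t,t+\varepsilon/(2M)]$, so $\int_t^\infty\|h\|^2\ge\varepsilon^3/(8M)$. This is impossible for large $t$. \qed

\subsection{Proof of Lemma \ref{lem-O}}
The function $x$ is bounded for large $t$, so it suffices to show that any two weak sequential cluster points $a,b\in S$ coincide. The quantity
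\[
2\inner{x(t)}{b-a}=\|x(t)-a\|^2-\|x(t)-b\|^2+\|b\|^2-\|a\|^2
\]
has a limit. Hence $\inner{a}{b-a}=\inner{b}{b-a}$, that is, $a=b$. \qed

\end{document}
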